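\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\renewcommand{\P}{\mathbb{P}}

\title{A short proof of second-order bootstrap accuracy for the finite population total}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bootstrap method of Wang, Kim and Peng for a finite population total is justified by Edgeworth expansions. Their main expansions, for Poisson sampling, come from a long analysis of a quadratic form in the sampling indicators. In this paper, we give a short proof in which no such analysis is needed. It has two ingredients. The event that the studentized estimator lies below a given threshold is linearized, which leaves a sum of independent variables. The non-lattice assumption is expressed through a population total, so that the bootstrap population inherits it. The only result quoted is Esseen's smoothing inequality, and our conditions are weaker than the original ones. The argument also extends to simple random sampling and probability-proportional-to-size sampling.
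\end{abstract}

\section{Introduction}

The bootstrap of \citet{efron}, applied to a studentized statistic, often improves on the normal approximation. The usual justification is that the statistic and its bootstrap version have the same one-term Edgeworth expansion. In survey sampling such expansions need separate proofs, because the population is discrete and changes with the sample size.

Several expansions are available. \citet{robinson} treated the sample sum under simple random sampling (SRS), and \citet{babu} covered its studentized version. \citet{booth} studied second-order accuracy of the bootstrap under stratified random sampling. \citet{mje} derived an expansion for the standardized total under two-stage sampling, with formal expansions for studentized totals. For independent and identically distributed data, \citet{hall} treated Student's statistic, and \citet{das} treated self-normalized vectors under a Cram\'er condition.

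For Poisson sampling, \citet{wkp}, henceforth WKP, gave expansions for the studentized Horvitz--Thompson estimator and its bootstrap version. These main results are their Theorems 3.1 and 3.2. WKP expand the statistic into a linear and a quadratic form, and estimate the characteristic function of the sum as is done for $U$-statistics \citep{bgz}. For the bootstrap they repeat the high-frequency estimate, after counting the distinct units in the bootstrap population. A journal version is \citet{wpk}; all our numbering and all our comments on conditions refer to the 2019 text only.

In this paper, we expand the event instead of the statistic. The studentized estimator is $T=S/(1+U)^{1/2}$, where $S$ and $U$ are both linear in the centered sampling indicators. Up to a negligible error, $T\le z$ therefore means
\[
S-zU/2\le z,
\]
and for each $z$ the left side is a sum of independent variables. This linearization is known from Berry--Esseen bounds for self-normalized sums. \citet{pinelis} uses it in exactly this form, building on \citet{novak00,novak05} and \citet{nagaev}. An Edgeworth expansion also requires the linearized sum to be non-lattice, for the bootstrap population as well as the original one. We obtain both facts from elementary inequalities for a sum of squared sines. Our contributions are the following.
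\begin{enumerate}
\item We prove Theorems 3.1 and 3.2 of WKP from the smoothing inequality alone. Their growth condition on the sample size and their condition (C5) are dropped. Their condition (C4) is replaced by a consequence of it. This replacement matters, because (C4) as printed cannot be satisfied, whereas our condition holds for ordinary populations.
\item By the same argument we obtain their expansions for SRS and for probability-proportional-to-size (PPS) sampling, without the theorems of \citet{babu} and \citet{hall} on which they rely. For PPS sampling we require the non-lattice condition to be uniform in the population size, and we show that the expansion can fail otherwise.
\end{enumerate}

Section 2 fixes the notation. Section 3 states the results for Poisson sampling, and Section 4 those for the other two designs. Section 5 concludes, and Section 6 contains the proofs.

\section{Sampling designs and estimators}

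Let $\mathcal F_N=\{y_1,\ldots,y_N\}$ be a fixed population with total $Y$. All quantities may depend on $N$, and limits are taken as $N\to\infty$, possibly along a subsequence. Let $I_i$ be the number of times unit $i$ is selected, and let $n_0$ be the expected sample size.

Under Poisson sampling, the $I_i$ are independent Bernoulli variables with means $\pi_i\in(0,1)$, and we put $p_i=\pi_i/n_0$. Under SRS, $n=n_0$ units are drawn without replacement, and $p_i=1/N$. Under PPS sampling, $n=n_0$ independent draws are made with selection probabilities $p_i$. In each case, put
\[
d_i=\frac{I_i}{n_0p_i},\qquad w_i=\frac{y_i}{Np_i},\qquad \hat N=\sum_{i=1}^Nd_i,\qquad \hat Y=\sum_{i=1}^Nd_iy_i .
\]
Let $G_N$ be the distribution with mass $p_i$ at $w_i$, and let $\psi$ be its characteristic function.

The variance estimator under Poisson sampling is $\hat V=\sum d_iy_i^2(1-\pi_i)/\pi_i$. Under the other designs it is $\hat V=N^2(1-\rho)\hat\sigma^2/n$. Here $\hat\sigma^2$ is the variance, with divisor $n$, of the sampled $w_i$, and $\rho=n/N$ for SRS and $\rho=0$ for PPS sampling. We study
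\[
T=\hat V^{-1/2}(\hat Y-Y),\qquad F(z)=\P(T\le z).
\]
Any convention may be used when a denominator vanishes. With $\Phi$ and $\phi$ the standard normal distribution function and density, every expansion below has the form
\[
\Psi(z;\kappa,\lambda)=\Phi(z)+\Big\{\frac{\kappa}{6}(1-z^2)+\frac{\lambda}{2}z^2\Big\}\phi(z).
\]
We write $\iota$ for the imaginary unit, and $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

\section{Bootstrap accuracy for Poisson sampling}

One replicate of the WKP bootstrap is generated as follows.
\begin{enumerate}
\item[Step 1.] Given the sample, draw independent labels $J_1,\ldots,J_N$, each equal to $i$ with probability $d_i/\hat N$. The bootstrap population $\mathcal F_N^*$ has values $y_j^*=y_{J_j}$.
\item[Step 2.] Take a Poisson sample from $\mathcal F_N^*$ with inclusion probabilities $\pi_j^*=\pi_{J_j}$. Compute the studentized estimator $T^*$, centered at the total of $\mathcal F_N^*$.
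\end{enumerate}
The label counts in Step 1 form the multinomial vector used by WKP. As in their paper, $F^*$ denotes the distribution function of $T^*$ given the bootstrap population.

Define
\[
V=\sum_{i=1}^Ny_i^2\frac{1-\pi_i}{\pi_i},\qquad
\mu=\sum_{i=1}^Ny_i^3\frac{(1-\pi_i)(1-2\pi_i)}{\pi_i^2},\qquad
\tau=\sum_{i=1}^Ny_i^3\frac{(1-\pi_i)^2}{\pi_i^2},
\]
and obtain $\hat\mu$ and $\hat\tau$ by multiplying the $i$th terms by $d_i$. Put $\kappa=\mu/V^{3/2}$, $\lambda=\tau/V^{3/2}$, $\hat\kappa=\hat\mu/\hat V^{3/2}$ and $\hat\lambda=\hat\tau/\hat V^{3/2}$. We use four conditions.
\begin{enumerate}
\item[(A1)] $n_0\to\infty$, and $C_1\le Np_i\le C_2$ for all $i$, where $C_1,C_2$ are positive constants.
\item[(A2)] $V\asymp N^2/n_0$.
\item[(A3)] $N^{-1}\sum y_i^8=O(1)$.
\item[(A4)] For every $K>1$, $\inf_{1/K\le s\le K}Q(s)/\log n_0\to\infty$, where
\[
Q(s)=\sum_{i=1}^N\pi_i(1-\pi_i)\sin^2(sw_i).
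\]
\end{enumerate}

Conditions (A1)--(A3) follow at once from (C1)--(C3) of WKP. Condition (A4) is a non-lattice condition; similar sums are used in local limit theory \citep{mukhin}. If all $\pi_i\le1-\epsilon$ for a fixed $\epsilon>0$, then $Q(s)\ge\epsilon n_0\{1-|\psi(2s)|\}/2$. In that case (A4) holds whenever $G_N$ converges weakly to a non-lattice distribution. For example, $y_i=i/N$ and $\pi_i=n_0/N\le1/2$ satisfy (A1)--(A4) for any $n_0\to\infty$.

We next check that (C4) of WKP implies (A4). Let $f_i$ be the characteristic function of $X_i=V^{-1/2}y_i\pi_i^{-1}(I_i-\pi_i)$. Since $1-|Ee^{\iota xI_i}|^2=4\pi_i(1-\pi_i)\sin^2(x/2)$,
\begin{equation}\label{eq:DQ}
\sum_{i=1}^N\{1-|f_i(t)|^2\}=4Q(s),\qquad s=\frac{tN}{2n_0V^{1/2}}\asymp\frac{t}{n_0^{1/2}}.
\end{equation}
With $m=\lfloor n_0^{-1/2}N/\log n_0\rfloor\to\infty$, condition (C4) asks that $\prod_{i\in A}|f_i(t)|=O(m^{-a})$ for all sets $A$ of $m$ units, uniformly in $|t|>t_0$, for some $a>2$ and $t_0>0$. Any set with $\prod_{i\in A}|f_i(t)|^2\le1/2$ contributes at least $1/2$ to the sum in \eqref{eq:DQ}. There are at least $\lfloor n_0^{1/2}\log n_0\rfloor$ disjoint sets of size $m$. Hence $Q(s)\ge\lfloor n_0^{1/2}\log n_0\rfloor/8$ on $[1/K,K]$ for large $N$, which is far more than (A4).

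This deduction uses (C4) only for $|t|\asymp n_0^{1/2}$, only on one family of disjoint sets, and only to bound the products by a constant. The full condition is in fact impossible: for fixed $t$, the $m$ units with the smallest $EX_i^2$ give $\prod|f_i(t)|^2\ge1-t^2m/N\to1$. Our proofs make no use of this defect, since they assume only (A1)--(A4).

The following law of large numbers handles all estimated coefficients.

\begin{lemma}\label{lem:lln}
Assume (A1), and apply Step 1 under any of the three designs. For numbers $b_1,\ldots,b_N$, put $\bar b=N^{-1}\sum b_i$, $\hat b=N^{-1}\sum d_ib_i$ and $\bar b^*=N^{-1}\sum_jb_{J_j}$. If $N^{-1}\sum|b_i|=O(1)$, then $\bar b^*=O_p(1)$. If $N^{-1}\sum|b_i|^2=O(1)$, then $\hat b-\bar b$ and $\bar b^*-\bar b$ are $o_p(1)$.
\end{lemma}

\begin{thm}\label{thm:poi}
Under Poisson sampling and (A1)--(A4), $\hat\kappa$ and $\hat\lambda$ are $O_p(n_0^{-1/2})$, and uniformly in $z\in\mathbb R$,
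\begin{align}
F(z)&=\Psi(z;\kappa,\lambda)+o(n_0^{-1/2})\label{eq:main}\\
&=\Psi(z;\hat\kappa,\hat\lambda)+o_p(n_0^{-1/2}).\notag
\end{align}
\end{thm}

The bootstrap distribution has the same expansion, under the same conditions.

\begin{thm}\label{thm:boot}
Under Poisson sampling and (A1)--(A4), uniformly in $z\in\mathbb R$,
\[
F^*(z)=\Psi(z;\hat\kappa,\hat\lambda)+o_p(n_0^{-1/2}).
\]
\end{thm}

These results contain Theorems 3.1 and 3.2 of WKP. Together they give second-order accuracy, namely $\sup_z|F^*(z)-F(z)|=o_p(n_0^{-1/2})$.

\section{Bootstrap accuracy for SRS and PPS sampling}

For these designs Step 1 is unchanged, and Step 2 draws a sample of size $n$ by the original design. The PPS selection probabilities are $p_j^*=p_{J_j}/C^*$, where $C^*=\sum_jp_{J_j}$. We replace (A2) and (A4) by one condition.
\begin{enumerate}
\item[(A5)] $\limsup\rho<1$, and $\limsup_N\sup_{1/K\le s\le K}|\psi(s)|<1$ for every $K>1$.
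\end{enumerate}

Under SRS, (A5) follows from (C6) and (C8) of WKP, because weak convergence implies locally uniform convergence of characteristic functions. Under PPS sampling, their (C11) asks only that $G_N$ be non-lattice. If this is read separately for each $N$, it is insufficient. Take $p_i=1/N$, $n=2\lfloor N/4\rfloor$, and rationally independent $y_i$ with $|y_i-(-1)^i|\le N^{-2}$. For even $N$, exactly half the draws have an even label with probability of order $n^{-1/2}$, and then $|T|=O(N^{-3/2})$. Such a concentration rules out the expansion.

Let $\gamma$ be the skewness of $G_N$, and for these two designs put
\begin{equation}\label{eq:coef}
\kappa=\frac{(1-2\rho)\gamma}{\{n(1-\rho)\}^{1/2}},\qquad \lambda=\frac{(1-\rho)^{1/2}\gamma}{n^{1/2}}.
\end{equation}
Define $\hat\kappa$ and $\hat\lambda$ in the same way from the skewness $\hat\gamma$ of the sampled $w_i$.

\begin{thm}\label{thm:other}
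Under SRS or PPS sampling, assume (A1), (A3) and (A5). Then both $F(z)$ and $F^*(z)$ equal $\Psi(z;\hat\kappa,\hat\lambda)+o_p(n^{-1/2})$, uniformly in $z\in\mathbb R$.
\end{thm}

Substituting \eqref{eq:coef} into $\Psi$ gives the formulas in Theorems 4.1, 4.2, 5.1 and 5.2 of WKP.

\section{Conclusion}

At a given threshold $z$, studentization changes the variance of a linear statistic from $1$ to approximately $1-z\lambda$. This produces the term $\lambda z^2\phi(z)/2$, and the other term is the usual skewness correction. The bootstrap needs no Fourier analysis of its own, because the bootstrap population satisfies the same conditions as the original one. We have kept the eighth-moment condition and the remainder of WKP and have not tried to optimize either.

\section{Supplement}

\subsection{Proofs for Poisson sampling}

We use Esseen's smoothing inequality \citep[\S XVI.3, Lemma 2]{feller}. Let $L$ have mean zero and characteristic function $f$. Let $\Gamma(-\infty)=0$, $\Gamma(\infty)=1$ and $|\Gamma'|\le C$. Suppose that $\Gamma'$ has a continuously differentiable Fourier transform $g$ with $g(0)=1$ and $g'(0)=0$. Then, for every $r>0$,
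\begin{equation}\label{eq:esseen}
\sup_x|\P(L\le x)-\Gamma(x)|\le\frac1\pi\int_{-r}^r\frac{|f(t)-g(t)|}{|t|}\,dt+\frac{24C}{\pi r}.
\end{equation}

Throughout, $n_0\to\infty$ and $\ell=\log n_0$. We call a sequence $z=z_N$ \emph{admissible} if $|z|\le\ell^{1/2}$. The first lemma removes the studentization. Poisson sampling needs only its case $c=0$.

\begin{lemma}\label{lem:lin}
Let $S$ and $U$ have mean zero, with $ES^4=O(1)$ and $EU^4=O(n_0^{-2})$. Let $\kappa,\lambda=O(n_0^{-1/2})$ and $0\le c\le1/n_0$. Put
\[
f(t)=Ee^{\iota t(S-zU/2)},\qquad g(t)=e^{-t^2/2}\{1+z\lambda t^2/2+\kappa(\iota t)^3/6\}.
\]
Suppose that, for every admissible $z$ and every $K>1$,
\begin{equation}\label{eq:cf}
\sup_{|t|\le Kn_0^{1/2}}|f(t)-g(t)|=O(n_0^{-2/3}).
\end{equation}
If $T=S(1+U-cS^2)^{-1/2}$ whenever $1+U-cS^2>0$, then $\P(T\le z)=\Psi(z;\kappa,\lambda)+o(n_0^{-1/2})$ uniformly in $z\in\mathbb R$.
\end{lemma}

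\begin{proof}
Let $z$ be admissible, and put $L=S-zU/2$ and
\[
\Gamma(x)=\Phi(x)+\{\kappa(1-x^2)/6+\lambda zx/2\}\phi(x).
\]
Then $\Gamma(z)=\Psi(z;\kappa,\lambda)$, and $\Gamma'$ is uniformly bounded with Fourier transform $g$. Apply \eqref{eq:esseen} with $r=Kn_0^{1/2}$. For $|t|\le1/n_0$ use $|f(t)-g(t)|=O(|t|)$, which holds because $f'$ and $g'$ are uniformly bounded. For the other $t$ use \eqref{eq:cf}. The integral is $O(\ell n_0^{-2/3})$, and $K$ is arbitrary, so
\begin{equation}\label{eq:linear}
\sup_x|\P(L\le x)-\Gamma(x)|=o(n_0^{-1/2}).
\end{equation}

By Markov's inequality, the event $\{U^2\le n_0^{-2/3},\ S^2\le n_0^{1/3}\}$ has probability $1-O(n_0^{-2/3})$. On this event, $(1+U-cS^2)^{1/2}=1+U/2+O(n_0^{-2/3})$, so for large $N$
\[
L\le z-\ell n_0^{-2/3}\quad\Longrightarrow\quad T\le z\quad\Longrightarrow\quad L\le z+\ell n_0^{-2/3}.
\]
By \eqref{eq:linear} and the bound on $\Gamma'$, $\P(T\le z)=\Gamma(z)+o(n_0^{-1/2})$. The admissible sequence was arbitrary, so this is uniform on $|z|\le\ell^{1/2}$.

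Finally, $1-\Phi(\ell^{1/2})\le(n_0\ell)^{-1/2}$. Thus $\Psi$ is uniformly within $o(n_0^{-1/2})$ of $1$ on $z\ge\ell^{1/2}$, and of $0$ on $z\le-\ell^{1/2}$. The same holds for $\P(T\le z)$, by monotonicity and the result at $\pm\ell^{1/2}$.
\end{proof}

The second lemma verifies \eqref{eq:cf} for independent summands. Apart from the perturbation bound \eqref{eq:perturb}, it is the classical calculation \citep[Chapter XVI]{feller}. For a finite family $X=(X_i)$, write
\[
D_X(t)=\sum_i\{1-|Ee^{\iota tX_i}|^2\}=2\sum_iE\sin^2(t\tilde X_i/2),
\]
where a tilde denotes the difference of two independent copies.

\begin{lemma}\label{lem:ind}
Let $(X_i,U_i)$ be finitely many independent pairs with mean zero such that
\begin{equation}\label{eq:mom}
\sum EX_i^2=1,\qquad \sum(EX_i^4+EU_i^2)=O(n_0^{-1}),\qquad \sum EU_i^4=O(n_0^{-2}).
\end{equation}
Suppose that, for every $K>1$, $D_X(t)/\ell\to\infty$ uniformly on $1/K\le|t|n_0^{-1/2}\le K$. Then the assumptions of Lemma \ref{lem:lin} hold for $S=\sum X_i$, $U=\sum U_i$, $\kappa=\sum EX_i^3$ and $\lambda=\sum EX_iU_i$.
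\end{lemma}

\begin{proof}
We have $ES^4\le3+\sum EX_i^4=O(1)$ and $EU^4\le3(EU^2)^2+\sum EU_i^4=O(n_0^{-2})$. The Cauchy--Schwarz inequality gives $\kappa,\lambda=O(n_0^{-1/2})$. For admissible $z$, put $W_i=X_i-zU_i/2$. Then
\begin{equation}\label{eq:W}
\sum EW_i^2=1-z\lambda+O\Big(\frac{\ell}{n_0}\Big),\quad
\sum EW_i^3=\kappa+O\Big(\frac{\ell}{n_0}\Big),\quad
\sum EW_i^4=O\Big(\frac1{n_0}\Big).
\end{equation}
The first and last relations are immediate from \eqref{eq:mom}. The middle one follows from $|W_i^3-X_i^3|\le|zU_i|(W_i^2+X_i^2)$ and the Cauchy--Schwarz inequality.

First consider $|t|\le\ell$. For independent centered variables $R_i$ with $\sum ER_i^4\le1$,
\begin{equation}\label{eq:taylor}
Ee^{\iota\sum R_i}=\exp\Big\{-\frac12\sum ER_i^2+\frac{\iota^3}{6}\sum ER_i^3+O\Big(\sum ER_i^4\Big)\Big\}.
\end{equation}
Indeed, $\zeta_i=Ee^{\iota R_i}-1$ satisfies $|\zeta_i|^2\le ER_i^4/4$, so $\log(1+\zeta_i)=\zeta_i+O(ER_i^4)$, and Taylor's formula applies to $\zeta_i$. Taking $R_i=tW_i$ and using \eqref{eq:W} gives
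\[
f(t)=e^{-t^2/2}\exp\{z\lambda t^2/2+\kappa(\iota t)^3/6+O(\ell^4/n_0)\}=g(t)+O(\ell^6/n_0).
\]

Next consider $\ell\le|t|\le Kn_0^{1/2}$. Since $1-\cos x\ge x^2/2-x^4/24$ and $E\tilde X_i^4\le8EX_i^4$, there is a constant $\delta>0$ such that
\[
D_X(t)\ge t^2-\frac{t^4}{3}\sum EX_i^4\ge\frac{\ell^2}{2}\qquad(\ell\le|t|\le\delta n_0^{1/2}).
\]
Together with the assumption, this gives $D_X(t)/\ell\to\infty$ uniformly on the whole range. From $|\sin x|\le|\sin(x+y)|+|y|$ we get $\sin^2(x+y)\ge\frac12\sin^2x-y^2$, and therefore
\begin{equation}\label{eq:perturb}
D_W(t)\ge\tfrac12D_X(t)-\tfrac14t^2z^2EU^2=\tfrac12D_X(t)-O(\ell).
\end{equation}
Hence
\begin{equation}\label{eq:DW}
D_W(t)/\ell\to\infty\quad\text{uniformly on }\ell\le|t|\le Kn_0^{1/2}.
\end{equation}
On this range $|f(t)|\le e^{-D_W(t)/2}=O(1/n_0)$, and also $g(t)=O(1/n_0)$. This proves \eqref{eq:cf}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
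Under each design, $Ed_i=1$ and
\[
\mathrm{var}(\hat b)\le N^{-2}\sum\frac{|b_i|^2}{n_0p_i}\le\frac{1}{C_1n_0N}\sum|b_i|^2 .
\]
This proves the claim for $\hat b$, and shows that $\hat N/N\to1$ in probability. Given the sample, $\bar b^*$ is an average of $N$ independent variables with mean $N\hat b/\hat N$. Under the first assumption, the conditional mean of $|\bar b^*|$ is at most $\hat N^{-1}\sum d_i|b_i|=O_p(1)$. Under the second, the conditional variance of $\bar b^*$ is at most $(N\hat N)^{-1}\sum d_i|b_i|^2=O_p(1/N)$. The inequalities of Markov and Chebyshev finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poi}]
Put
\[
a_i=\frac{y_i}{\pi_iV^{1/2}},\qquad X_i=a_i(I_i-\pi_i),\qquad U_i=(1-\pi_i)a_i^2(I_i-\pi_i).
\]
Then $\sum EX_i^2=1$, $\hat V/V=1+U$ and $T=S(1+U)^{-1/2}$. Also $\sum EX_i^3=\mu/V^{3/2}$ and $\sum EX_iU_i=\tau/V^{3/2}$. By (A1)--(A3),
\[
\sum\pi_ia_i^k=V^{-k/2}\sum y_i^k\pi_i^{1-k}=O(n_0^{1-k/2})\qquad(k=4,8).
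\]
Since $E|I_i-\pi_i|^j\le\pi_i$ for $j\ge2$, this gives \eqref{eq:mom}. The assumption on $D_X$ follows from \eqref{eq:DQ} and (A4). Lemmas \ref{lem:lin} and \ref{lem:ind} now give \eqref{eq:main}.

Each of $n_0N^{-2}V$, $n_0^2N^{-3}\mu$ and $n_0^2N^{-3}\tau$ is a population mean $\bar b$ with $|b_i|=O(1+|y_i|^3)$. The first is bounded away from zero. By Lemma \ref{lem:lln},
\begin{equation}\label{eq:hat}
\hat\kappa-\kappa=o_p(n_0^{-1/2}),\qquad \hat\lambda-\lambda=o_p(n_0^{-1/2}).
\end{equation}
The remaining assertions follow, because $(1+z^2)\phi(z)$ is bounded.
\end{proof}

The proof of \eqref{eq:main} uses $n_0$ only as a scale, with $p_i=\pi_i/n_0$. It never uses $n_0=\sum\pi_i$. We may therefore keep the same $n_0$ for the bootstrap population, so that $w_j^*=w_{J_j}$.

\begin{proof}[Proof of Theorem \ref{thm:boot}]
Let a star mark quantities computed from the bootstrap population. This population satisfies (A1). Lemma \ref{lem:lln}, applied to $y_i^8$ and to the three means above, gives
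\begin{equation}\label{eq:star}
N^{-1}\sum y_j^{*8}=O_p(1),\qquad \frac{V^*}{V}=1+o_p(1),\qquad |\kappa^*-\kappa|+|\lambda^*-\lambda|=o_p(n_0^{-1/2}).
\end{equation}

We now check (A4). If $Z$ is a sum of independent variables with values in $[0,1]$, then $Ee^{-Z}\le e^{-EZ/2}$, because $e^{-x}\le1-x/2$ on $[0,1]$. Fix $s$, and let $q_i\in[0,\pi_i]$ be the $i$th term of $Q(s)$. Apply this inequality first to $Q^*(s)=\sum_jq_{J_j}$ given the sample, and then to $\sum d_iq_i/4$. With $A=\{0<\hat N\le2N\}$, we obtain
\[
E\{e^{-Q^*(s)}1_A\}\le E\exp\Big(-\frac14\sum d_iq_i\Big)\le e^{-Q(s)/8}.
\]
Let $Q_K$ be the infimum of $Q$ on $[1/K,K]$. Take a grid in this interval with mesh at most $1/n_0$ and $O(n_0)$ points. The probability that $Q^*\le Q_K/16$ somewhere on the grid is at most $\P(A^c)+O(n_0e^{-Q_K/16})$, which tends to zero by (A4). Moreover,
\[
|dQ^*/ds|\le\sum\pi_j^*|w_j^*|=n_0N^{-1}\sum|y_j^*|=O_p(n_0).
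\]
Hence $Q_K^*\ge Q_K/16-O_p(1)$, and $Q_K^*/\ell\to\infty$ in probability for every $K$.

It remains to apply \eqref{eq:main}. Put $\Delta^*=n_0^{1/2}\sup_z|F^*(z)-\Psi(z;\kappa^*,\lambda^*)|$, and suppose that $\P(\Delta^*>\eta)>\eta$ along a subsequence, for some $\eta>0$. For a large constant $B$ and a sequence $K_N\to\infty$ slowly enough, the event
\[
\Big\{N^{-1}\sum y_j^{*8}\le B,\quad \tfrac12\le V^*/V\le2,\quad Q^*_{K_N}\ge K_N\ell\Big\}
\]
eventually has probability above $1-\eta$. It therefore meets $\{\Delta^*>\eta\}$ along the subsequence. Choosing one outcome in each intersection gives nonrandom populations that satisfy (A1)--(A4) and violate \eqref{eq:main}. Thus $\Delta^*=o_p(1)$, and \eqref{eq:hat} and \eqref{eq:star} complete the proof.
\end{proof}

\subsection{Proofs for SRS and PPS sampling}

For SRS we quote one further fact \citep[Theorem 4]{hoeffding}: the expectation of a continuous convex function of a sample sum is no larger under SRS than under equal-probability sampling with replacement.

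\begin{proof}[Proof of Theorem \ref{thm:other}]
The distribution $G_N$ has bounded eighth moment. Its variance $\sigma^2\ge1-|\psi(1)|^2$ is bounded away from zero. Put $x_i=(w_i-Y/N)/\sigma$, $\nu=n(1-\rho)\asymp n$, and
\[
S=\nu^{-1/2}\sum I_ix_i,\qquad U=n^{-1}\sum I_i(x_i^2-1).
\]
Then $T=S(1+U-cS^2)^{-1/2}$ with $c=(1-\rho)/n$. We first prove \eqref{eq:main}, with the coefficients \eqref{eq:coef}, by verifying the assumptions of Lemma \ref{lem:lin}.

\emph{PPS sampling.} The $n$ draws give independent pairs satisfying \eqref{eq:mom}, and $D_X(t)=n\{1-|\psi(t\sigma^{-1}n^{-1/2})|^2\}$. By (A5), Lemma \ref{lem:ind} applies, with $\kappa=\lambda=\gamma n^{-1/2}$.

\emph{SRS.} The bounds on $ES^4$ and $EU^4$ follow from the PPS case with $p_i=1/N$ and Hoeffding's comparison. For \eqref{eq:cf} we use the conditioning method of \citet{er}. Let $z$ be admissible, and let $\xi_i$ be independent centered Bernoulli$(\rho)$ variables. Put
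\[
\beta_i=\frac{x_i}{\nu^{1/2}}-\frac{z(x_i^2-1)}{2n},\qquad L=\sum\beta_i\xi_i,\qquad M=\nu^{-1/2}\sum\xi_i .
\]
Since $\sum\beta_i=0$, the law of $S-zU/2$ is that of $L$ given $M=0$. As $\sum\xi_i$ is an integer, $f(t)=H(t)/H(0)$, where
\[
H(t)=\int_{|u|\le\pi\nu^{1/2}}h(t,u)\,du,\qquad h(t,u)=Ee^{\iota(tL+uM)}.
\]
Put $\chi(t)=N^{-1}\sum e^{\iota t\beta_i}$. The inequality $|Ee^{\iota x\xi_i}|\le e^{-\rho(1-\rho)(1-\cos x)}$ gives
\begin{equation}\label{eq:h}
|h(t,u)|\le\exp\big[-\nu\{1-\mathrm{Re}(e^{\iota u/\sqrt\nu}\chi(t))\}\big].
\end{equation}

Suppose that $\ell\le|t|\le Kn^{1/2}$. The numbers $(1-\rho)^{1/2}\beta_i$ are the possible values of a summand $W_j$ in the PPS case with $p_i=1/N$ and threshold $z(1-\rho)^{1/2}$. So \eqref{eq:DW} gives $n\{1-|\chi(t)|^2\}/\ell\to\infty$ uniformly, and \eqref{eq:h} gives $H(t)=O(1/n)$.

Suppose that $|t|\le\ell$. Then $\chi(t)=1+O(\ell^2/n)$, and \eqref{eq:h} gives $|h|\le\exp\{-2u^2/\pi^2+O(\ell^2)\}$. The region $|u|>\ell^2$ thus contributes $O(1/n)$ to $H(t)$. The pairs $(\nu^{-1/2}x_i\xi_i,\ n^{-1}(x_i^2-1)\xi_i)$ satisfy \eqref{eq:mom}, so \eqref{eq:W} holds for $W_i=\beta_i\xi_i$ with the coefficients \eqref{eq:coef}. Also $EM^2=1$ and $E(LM)=E(LM^2)=0$, while $E(L^2M)$ and $EM^3$ are $O(n^{-1/2})$. For $|u|\le\ell^2$, \eqref{eq:taylor} with $R_i=(t\beta_i+u\nu^{-1/2})\xi_i$ therefore gives
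\[
h(t,u)=g(t)e^{-u^2/2}+\frac{\iota^3}{6}\{3t^2uE(L^2M)+u^3EM^3\}e^{-(t^2+u^2)/2}+O(\ell^{12}/n).
\]
The middle term is odd in $u$, so $H(t)=(2\pi)^{1/2}g(t)+O(\ell^{14}/n)$. Dividing by $H(0)$ proves \eqref{eq:cf} on both ranges.

\emph{Estimated coefficients and the bootstrap.} Under either design, $G_N^*$ has mass $p_{J_j}/C^*$ at $C^*w_{J_j}$, with $C^*=1$ for SRS. Lemma \ref{lem:lln} with $b_i=Np_iw_i^k$, $0\le k\le3$, shows that $C^*-1$, $\hat\gamma-\gamma$ and $\gamma^*-\gamma$ are $o_p(1)$. This proves the assertion for $F$.

With $b_i=Np_ie^{\iota sw_i}$, the same lemma gives $C^*\psi^*(s/C^*)-\psi(s)=o_p(1)$ for each $s$. The functions $\psi$ and $\psi^*$ have Lipschitz constants at most $N^{-1}\sum|y_i|=O(1)$ and $N^{-1}\sum|y_j^*|=O_p(1)$. Hence $\sup_{|s|\le K}|\psi^*(s)-\psi(s)|=o_p(1)$ for every $K$. Now repeat the last paragraph of the proof of Theorem \ref{thm:boot} with the event
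\[
\Big\{N^{-1}\sum y_j^{*8}\le B,\quad \tfrac12\le C^*\le2,\quad \sup_{|s|\le K_N}|\psi^*(s)-\psi(s)|\le1/K_N\Big\}.
\]
Populations chosen from these events satisfy (A1), (A3) and (A5), so the assertion for $F^*$ follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Babu and Singh(1985)]{babu}
Babu, G. J. and Singh, K. (1985). Edgeworth expansions for sampling without replacement from finite populations. \emph{J. Multivariate Anal.} 17, 261--278.

\bibitem[Bickel et al.(1986)]{bgz}
Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for $U$-statistics of degree two. \emph{Ann. Statist.} 14, 1463--1484.

\bibitem[Booth et al.(1994)]{booth}
Booth, J. G., Butler, R. W. and Hall, P. (1994). Bootstrap methods for finite populations. \emph{J. Amer. Statist. Assoc.} 89, 1282--1289.

\bibitem[Das(2026)]{das}
Das, D. (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

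\bibitem[Efron(1979)]{efron}
Efron, B. (1979). Bootstrap methods: another look at the jackknife. \emph{Ann. Statist.} 7, 1--26.

\bibitem[Erd\H{o}s and R\'enyi(1959)]{er}
Erd\H{o}s, P. and R\'enyi, A. (1959). On the central limit theorem for samples from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 4, 49--61.

\bibitem[Feller(1971)]{feller}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd edn. Wiley, New York.

\bibitem[Hall(1987)]{hall}
Hall, P. (1987). Edgeworth expansion for Student's $t$ statistic under minimal moment conditions. \emph{Ann. Probab.} 15, 920--931.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Mirakhmedov et al.(2015)]{mje}
Mirakhmedov, S. M., Jammalamadaka, S. R. and Ekstr\"om, M. (2015). Edgeworth expansions for two-stage sampling with applications to stratified and cluster sampling. \emph{Canad. J. Statist.} 43, 578--599.

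\bibitem[Mukhin(1991)]{mukhin}
Mukhin, A. B. (1991). Local limit theorems for lattice random variables. \emph{Theory Probab. Appl.} 36, 698--713.

\bibitem[Nagaev(2002)]{nagaev}
Nagaev, S. V. (2002). The Berry--Esseen bound for self-normalized sums. \emph{Siberian Adv. Math.} 12(3), 79--125.

\bibitem[Novak(2000)]{novak00}
Novak, S. Y. (2000). On self-normalized sums. \emph{Math. Methods Statist.} 9, 415--436.

\bibitem[Novak(2005)]{novak05}
Novak, S. Y. (2005). On self-normalized sums and Student's statistic. \emph{Theory Probab. Appl.} 49, 336--344.

\bibitem[Pinelis(2011)]{pinelis}
Pinelis, I. (2011). On the Berry--Esseen bound for the Student statistic. arXiv:1101.3286.

\bibitem[Robinson(1978)]{robinson}
Robinson, J. (1978). An asymptotic expansion for samples from a finite population. \emph{Ann. Statist.} 6, 1005--1011.

\bibitem[Wang, Kim and Peng(2019)]{wkp}
Wang, Z., Kim, J. K. and Peng, L. (2019). Bootstrap inference for the finite population total under complex sampling designs. arXiv:1901.01645.

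\bibitem[Wang, Peng and Kim(2022)]{wpk}
Wang, Z., Peng, L. and Kim, J. K. (2022). Bootstrap inference for the finite population mean under complex sampling designs. \emph{J. R. Stat. Soc. Ser. B} 84, 1150--1174.

\end{thebibliography}

\end{document}
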